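# STRONG CHIP AND LINEAR REGULARITY OF CONVEX SETS IN GENERAL POSITION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We prove a general position theorem for finitely many nonempty closed convex sets in a separable Hilbert space. For an open dense set of rigid motions, the moved sets either have empty intersection in a stable way, or are boundedly linearly regular and have the strong conical hull intersection property (strong CHIP). For closed convex cones, an open dense set of rotations gives the normal property, and hence linear regularity. No interiority, compactness, or codimension condition is imposed, but the result fails in a suitable nonseparable space. For two cones and rotations that are compact perturbations of the identity, there is a zero–one law governed by a semi-Fredholm condition. We also prove a converse of Hoffman's theorem, by determining the closed convex subsets of a separable Hilbert space that have the strong CHIP with every closed affine subspace they meet. Applications are given to generic duality for conic linear programs and to generic norm convergence of alternating projections.

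*Key words and phrases.* Strong CHIP, normal property, linear regularity, general position, semi-Fredholm pair, Hoffman's error bound, alternating projections.

## 1. INTRODUCTION

*This paper is about the way in which the strong CHIP, normality, and linear regularity of closed convex sets depend on the position of the sets.*

The strong CHIP is due to Deutsch, Li, and Ward [8], and it expresses the existence of Lagrange multipliers. Linear regularity is the error bound used by Bauschke and Borwein [2] to obtain geometric convergence of projection methods. The normal property of cones goes back to Krein and Jameson [13]. The relations among the three notions were worked out by Bauschke, Borwein, and Li [4], Bauschke, Borwein, and Tseng [5], and Bakan, Deutsch, and Li [1].

These results do not tell us how often the properties hold. The familiar sufficient conditions require polyhedral sets [11] or interior points. The positive cone of $L_2$ meets neither requirement, and even two closed subspaces can fail to have the strong CHIP. One might therefore suspect that in infinite dimensions the failure can persist under all small perturbations.

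Two special cases are known in which it cannot. Borwein and Moors [7] proved that, for a closed convex cone $K\subset\mathbb R^n$, the linear maps $T:\mathbb R^n\to\mathbb R^k$ with $T(K)$ closed contain an open dense set. Related finite-dimensional results are surveyed in [9]. For subspaces of a Hilbert space, one has the stability theory of semi-Fredholm pairs [14, Chapter IV] and the density of the one-sided invertible operators [10]. The first case relies on finite dimension and the second on linearity.

Our main result needs neither. *Any finitely many closed convex cones in a separable Hilbert space are linearly regular after an open dense set of rotations* (Theorem 3.2). For arbitrary nonempty closed convex sets in such a space, an open dense set of rigid motions gives either a stably empty intersection or bounded linear regularity (Theorem 3.1). For two cones we determine when compact perturbations of the identity suffice (Theorem 4.1). We also determine which sets have the strong CHIP with every closed affine subspace they meet (Theorem 5.1).

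The interest of these theorems lies in infinite dimensions, and their setting is essential. Example 4.1 shows that separability cannot be omitted, and Remark 6.1 shows that the operator form of the main result fails for Banach spaces. For sets that are not cones, we obtain global linear regularity only under an additional assumption (Corollary 3.1).

Section 2 contains auxiliary facts. The general position theorems are proved in Section 3. Compact rotations are treated in Section 4, the converse of Hoffman's theorem in Section 5, and the applications in Section 6.

We now fix the notation. Except in Example 4.1, $H$ is a separable real Hilbert space with closed unit ball $B_H$. The polar of a convex cone $K$ is $K^\circ=\{y\mid\langle y,x\rangle\le0\text{ for all }x\in K\}$. For a convex set $C$, we write $\operatorname{con}(C)$ for its conical hull, $0^+C$ for its recession cone, and $N_C(x)$ for its normal cone at $x$.

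Let $C_1,\dots,C_m$ be closed convex sets with intersection $C\neq\emptyset$. They have the **strong CHIP** if $N_C(x)=\sum_iN_{C_i}(x)$ for all $x\in C$. Consider the inequality

$$d(x,C)\le\gamma\max_i d(x,C_i).\tag{1.1}$$

The collection is **linearly regular** if (1.1) holds on $H$ for some $\gamma$. It is **boundedly linearly regular** if (1.1) holds on each bounded set, and **metrically regular** if it holds near each point of $C$, with $\gamma$ depending on the set or the point. For closed convex cones, linear regularity is equivalent to the normal property, and (1.1) implies that the normality constant $\lambda_N$ is at least $1/\gamma$ [1, Theorem 6.1 and Corollary 6.2].

A *rotation* is a surjective linear isometry $U$, and a *rigid motion* is a map $g(x)=Ux+v$. These form topological groups $\mathcal O$ and $\mathcal M$, complete in the metric $\|U-U'\|+\|v-v'\|$. Requiring $U-I$ to be compact gives closed subgroups $\mathcal O_c$ and $\mathcal M_c$.

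We identify $\alpha=(u,s)\in H\times\mathbb R$ with the affine function $\alpha(x)=\langle u,x\rangle+s$. For a nonempty closed convex set $C$, put

$$C^\flat:=\{\alpha\in H\times\mathbb R\mid \alpha\le0\text{ on }C\}.$$

This is a closed convex cone. Its polar is $\widehat C:=\overline{\operatorname{con}}(C\times\{1\})$, and the elements of $\widehat C$ with last coordinate $t>0$ are the pairs $(tc,t)$ with $c\in C$.

## 2. AUXILIARY FACTS ABOUT CONVEX SETS

The three lemmas of this section are known, and we include their short proofs. Only the third uses separability. A set is called *absorbing* if its positive multiples cover the space.

**Lemma 2.1.**

1. *If $W_1\subset W_2\subset\cdots$ are closed convex sets whose union is absorbing, then some $W_n$ is a neighborhood of $0$.*
2. *If $W$ is closed and convex and $rB_H\subset W+\varepsilon B_H$ with $\varepsilon<r$, then $(r-\varepsilon)B_H\subset W$.*
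3. *Metric regularity implies the strong CHIP.*

*Proof.* (1) The closed symmetric convex sets $n(W_n\cap-W_n)$ cover the space, so Baire's theorem applies.

(2) Compare support functions.

(3) Let $y\in N_C(x)$. For $z$ near $x$,
$$\langle y,z-x\rangle\le\|y\|\,d(z,C)\le\gamma\|y\|\sum_id(z,C_i).$$
Thus $y$ is a subgradient at $x$ of the function on the right. The sum rule for continuous convex functions gives $y\in\sum_iN_{C_i}(x)$. The reverse inclusion always holds. $\square$

The next lemma is a form of the Krein–Jameson duality [13].

**Lemma 2.2.** *For closed convex cones $K,L$ and $c>0$, the following are equivalent:*

1. *$d(x,K)+d(x,L)\ge c\|x\|$ for all $x$;*
2. *$cB_H\subset(K^\circ\cap B_H)+(L^\circ\cap B_H)$.*

*They hold for some $c>0$ if and only if $K^\circ+L^\circ=H$.*

*Proof.* The function $d(\cdot,K)$ is the support function of $K^\circ\cap B_H$, and the sum in (2) is convex and weakly compact. This proves the equivalence. For the last assertion, apply Lemma 2.1(1) to the multiples of that sum. $\square$

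Call $a\in C$ an *inner point* of $C$ if every $\alpha\in C^\flat$ with $\alpha(a)=0$ vanishes on $C$. These are the quasi-relative interior points of Borwein and Lewis [6].

**Lemma 2.3.** *The inner points of a nonempty closed convex set $C\subset H$ form a dense convex subset of $C$.*

*Proof.* Let $\{c_n\}$ be dense in $C$. Choose $\lambda_n>0$ with $\sum\lambda_n=1$ and $\sum\lambda_n\|c_n\|<\infty$. Then $a=\sum\lambda_nc_n$ is inner. Moreover, if $a$ is any inner point, $c\in C$, and $0<t\le1$, then $ta+(1-t)c$ is inner. $\square$

## 3. GENERAL POSITION

This section contains the main theorems. We first define the favorable positions and check that they are stable. To prove that they are dense, we distinguish two cases, according to whether the affine functions that nearly separate two sets can escape weakly to zero.

**Definition 3.1.** Let $C_1,\dots,C_m$ be nonempty closed convex sets, and let $K_1,\dots,K_m$ be closed convex cones.

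1. $\{C_i\}$ is **transversal** if $0$ is an interior point of the convex set
$$V:=\Big\{(v_1,\dots,v_m)\in H^m\ \Big|\ \bigcap_i(C_i+v_i)\neq\emptyset\Big\}.$$
2. $\{C_i\}$ is **apart** if there is $c>0$ such that $\max_id(x,C_i)\ge c(1+\|x\|)$ for all $x$.
3. $\{C_i\}$ is in **general position** if it is transversal or apart.
4. $\{K_i\}$ has a **positive angle** if there is $c>0$ such that $\max_id(x,K_i)\ge c\|x\|$ for all $x$. It is in **conic general position** if it is transversal or has a positive angle.
5. A **singular sequence** for $\{K_1,K_2\}$ is a weakly null sequence of unit vectors whose distances to both cones tend to $0$.

*Remark 3.1.* Transversality is Robinson's condition [20]. For two sets it says that $0\in\operatorname{int}(C_1-C_2)$. The alternatives in (4) correspond to the two kinds of well-posed conic systems in Renegar's theory [19]. The absence of singular sequences is akin to sequential normal compactness [18].

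The estimate in the next lemma is Robinson's [20].

**Lemma 3.1.**

1. *If $V$ is absorbing, then $\{C_i\}$ is transversal. In that case there are $r,R>0$ such that $\bigcap_i(C_i+v_i)$ meets $RB_H$ whenever $\max_i\|v_i\|\le r$.*
2. *Let $\{C_i\}$ be transversal with intersection $C$. If $\delta>0$ and $\delta\ge\max_id(x,C_i)$, then*
$$\frac{rx+\delta z}{r+\delta}\in C\quad\text{for some }z\in RB_H.\tag{3.1}$$
*Consequently, $\{C_i\}$ is boundedly linearly regular and has the strong CHIP.*
3. *Cones in conic general position are linearly regular.*
4. *Being transversal and being apart are each preserved by sufficiently small rigid motions of the sets. A positive angle is preserved by sufficiently small rotations.*

*Proof.* (1) The set $V$ is the increasing union of the weakly compact convex sets
$$W_n=\{(z-c_1,\dots,z-c_m)\mid z\in nB_H,\ c_i\in C_i\cap nB_H\}.$$
Apply Lemma 2.1(1).

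(2) Let $c_i$ be the point of $C_i$ nearest to $x$. By (1), there are $z\in RB_H$ and $c_i'\in C_i$ with $z=c_i'-(r/\delta)(x-c_i)$. Then $rx+\delta z=rc_i+\delta c_i'$, which proves (3.1). Hence $d(x,C)\le(\|x\|+R)\delta/r$. The strong CHIP follows from Lemma 2.1(3).

(3) For a positive angle this is immediate. For transversal cones it follows from (2) by homogeneity.

(4) Choose $n$ such that $W_n$ contains a ball about $0$. Replacing each $c_i$ by $g_i(c_i)$, with $g_i$ near the identity, changes $W_n$ only slightly in the Hausdorff metric. By Lemma 2.1(2), the new set still contains a ball about $0$. The other assertions follow from $|d(x,gC_i)-d(x,C_i)|\le\|g(x)-x\|$. $\square$

The first case in the density proof exploits the lack of compactness. A singular sequence supplies infinitely many nearly orthogonal separating directions, and two of them suffice to control one further coordinate.

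**Lemma 3.2.** *Let $A,B$ be nonempty closed convex sets such that $\{A^\flat,-B^\flat\}$ has a singular sequence. For every $0<\theta\le1$ there is a rigid motion $g(x)=Ux+v$ with $\|U-I\|\le\theta$, $\|v\|\le\theta$, and*
$$\max\{d(x,A),d(x,gB)\}\ge\frac{\theta}{100}(1+\|x\|)\quad\text{for all }x\in H.\tag{3.2}$$

*Proof.* Put $\eta=(\sin\theta)/42$, and write $\tilde x=(x,1)$. If $(u_n,s_n)$ is a singular sequence, then $s_n\to0$, $\|u_n\|\to1$, and $u_n\to0$ weakly. The Gram–Schmidt process, applied to a sufficiently sparse subsequence, gives an infinite orthonormal set $E\subset H$ with
$$\sum_{e\in E}d((e,0),A^\flat)\le\eta,\qquad\sum_{e\in E}d((e,0),-B^\flat)\le\eta.$$
After discarding every second vector, we may assume that $E^\perp$ is infinite dimensional. List $E$ as $e_0,e_0',e_1,e_1',\dots$. Since $H$ is separable, $E^\perp$ has an orthonormal basis $f_1,f_2,\dots$.

With $t_+=\max\{t,0\}$, define
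$$a_n(x)=\big(\langle x,e_n\rangle_+^2+\langle x,e_n'\rangle_+^2\big)^{1/2},\qquad a(x)=\Big(\sum_{n\ge0}a_n(x)^2\Big)^{1/2}.$$
Then $a(x)$ is the supremum of $\langle p,x\rangle$ over the finite nonnegative combinations $p$ of elements of $E$ with $\|p\|\le1$. For each such $p$ there is $\alpha\in A^\flat$ within $\eta$ of $(p,0)$, and $\alpha(x)\le\|\alpha\|d(x,A)\le2d(x,A)$. The same reasoning applies to $B$. Therefore, for all $x,y\in H$,
$$a(x)\le2d(x,A)+\eta\|\tilde x\|,\qquad a(-y)\le2d(y,B)+\eta\|\tilde y\|.\tag{3.3}$$

Let $d_n=(e_n-e_n')/\sqrt2$. Let $W$ be the rotation that fixes $d_0$ and all the vectors $e_n+e_n'$, and satisfies
$$Wd_n=\cos\theta\,d_n-\sin\theta\,f_n,\qquad Wf_n=\sin\theta\,d_n+\cos\theta\,f_n\qquad(n\ge1).$$
Then $\|W-I\|\le\theta$. Let $g$ be the inverse of the motion $x\mapsto Wx+\theta d_0$.

Fix $x$, and put $y=Wx+\theta d_0$ and $\mu_n=a_n(x)+a_n(-y)$. The numbers $\langle x,e_n\rangle$ and $\langle x,e_n'\rangle$ are at most $a_n(x)$. The numbers $\langle y,e_n\rangle$ and $\langle y,e_n'\rangle$ are at least $-a_n(-y)$. The two pairs have the same sum. Hence all four numbers have absolute value at most $2\mu_n$, and so $|\langle x,d_n\rangle|\le3\mu_n$ and $|\langle y,d_n\rangle|\le3\mu_n$. Now
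$$\langle y,d_0\rangle=\langle x,d_0\rangle+\theta,\qquad\langle y,d_n\rangle=\cos\theta\,\langle x,d_n\rangle+\sin\theta\,\langle x,f_n\rangle\quad(n\ge1).$$
It follows that $\theta\le6\mu_0$ and $\sin\theta\,|\langle x,f_n\rangle|\le6\mu_n$. Parseval's identity gives $\sin^2\theta\,(1+\|x\|^2)\le44\sum_n\mu_n^2$, and thus
$$\sin\theta\,\|\tilde x\|\le7\,(a(x)+a(-y)).\tag{3.4}$$
Since $\|\tilde y\|\le2\|\tilde x\|$ and $d(y,B)=d(x,gB)$, relations (3.3) and (3.4) yield
$$\tfrac12\sin\theta\,\|\tilde x\|\le28\max\{d(x,A),d(x,gB)\}.$$
Finally, $\sin\theta\ge0.84\,\theta$ and $\|\tilde x\|\ge(1+\|x\|)/\sqrt2$. This proves (3.2). $\square$

In the second case, translations and plane rotations are enough. The device of bringing inner points together is adapted from the finite-dimensional theory (cf. [7]).

**Lemma 3.3.** *Let $A,B$ be nonempty closed convex sets, and let $\mathcal U$ be a nonempty open subset of $\mathcal M$ or of $\mathcal M_c$. Suppose that $\{A^\flat,-(gB)^\flat\}$ has no singular sequence for any $g\in\mathcal U$. Then $\{A,gB\}$ is in general position for some $g\in\mathcal U$.*

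*Proof.* Suppose not. Let $Z(g)$ be the space of continuous affine functions that vanish on $A\cup gB$. It is finite dimensional for $g\in\mathcal U$, since an orthonormal sequence in it would be singular.

*Step 1: $\dim Z(g)$ is upper semicontinuous on $\mathcal U$.* Let $g_j\to g$, and suppose that each $Z(g_j)$ contains orthonormal vectors $\alpha_j^1,\dots,\alpha_j^k$. Passing to a subsequence, let $\alpha_j^i\to\alpha^i$ weakly. The function $\alpha_j^i\circ g_j\circ g^{-1}$ vanishes on $gB$, and its distance from $\alpha_j^i$ tends to $0$. Hence $\alpha^i\in Z(g)$. If $\sum_i\lambda_i\alpha^i=0$ with $\sum_i\lambda_i^2=1$, then $\sum_i\lambda_i\alpha_j^i$ is a singular sequence for $\{A^\flat,-(gB)^\flat\}$. So the $\alpha^i$ are independent, and $\dim Z(g)\ge k$.

Replacing $\mathcal U$ by the open subset where $\dim Z(g)$ is least, we may assume that this dimension is constant on $\mathcal U$.

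*Step 2: for some $g\in\mathcal U$, the sets $A$ and $gB$ have a common inner point.* Start from any $g\in\mathcal U$. The sets are not apart, so by Lemma 2.3 there are points $x_n$ and inner points $a_n\in A$, $b_n\in gB$ with
$$\|a_n-x_n\|+\|b_n-x_n\|=o(1+\|x_n\|).$$
If $\{x_n\}$ has a bounded subsequence, translate $gB$ by $a_n-b_n$ for a large index $n$ in that subsequence.

Otherwise $\rho_n:=\min\{\|a_n\|,\|b_n\|\}\to\infty$ and $\|a_n-b_n\|=o(\rho_n)$. Fix inner points $a\in A$ and $b\in gB$. For large $n$, choose $a_n'\in[a,a_n]$ and $b_n'\in[b,b_n]$ of norm $\rho_n$. These points are inner. Writing $a_n'=(1-t_n)a+t_na_n$, we have $\rho_n\le\|a\|+t_n\|a_n\|$, so $t_n\to1$. The same holds for $b_n'$. Therefore $\|a_n'-b_n'\|=o(\rho_n)$, and there are plane rotations $U_n\to I$ with $U_nb_n'=a_n'$. Replace $g$ by $U_ng$ for a large $n$.

Fix $g$ as in Step 2, and let $x_0$ be the common inner point.

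*Step 3: $Z(g)\neq\{0\}$.* Suppose first that $\{A^\flat,-(gB)^\flat\}$ has a positive angle. By Lemma 2.2, $\widehat A-\widehat{gB}=H\times\mathbb R$. Given $w\in H$, write $(w,0)$ as such a difference and add $(x_0,1)$ to both terms. This gives $w\in t(A-gB)$ for some $t\ge1$. By Lemma 3.1(1), $\{A,gB\}$ is transversal, contrary to our assumption.

Hence there are unit vectors whose distances to $A^\flat$ and to $-(gB)^\flat$ tend to $0$. A subsequence converges weakly to some $\alpha$ belonging to both cones, and $\alpha\ne0$ because there is no singular sequence. Now $\alpha\le0$ on $A$ and $\alpha\ge0$ on $gB$, so $\alpha(x_0)=0$. Since $x_0$ is inner for both sets, $\alpha\in Z(g)$.

*Step 4: a translation lowers the dimension.* Write $\alpha=(u,s)$. Then $u\ne0$. For small $t>0$, the motion $g'=g+tu$ belongs to $\mathcal U$. Every $\beta\in Z(g')$ vanishes at $x_0$ and at $x_0+tu$. It is therefore constant in the direction $u$, and so it vanishes on $gB$ as well. Thus $Z(g')\subset Z(g)$. But $\alpha(x_0+tu)=t\|u\|^2\ne0$, so the inclusion is strict. This contradicts the constancy of the dimension. $\square$

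We are ready for the main result.

**Theorem 3.1. (General position)** *Let $C_1,\dots,C_m$ be nonempty closed convex subsets of a separable Hilbert space. The set of $(g_1,\dots,g_m)\in\mathcal M^m$ for which $\{g_1C_1,\dots,g_mC_m\}$ is in general position is open and dense. For these motions, the moved sets are boundedly linearly regular and have the strong CHIP whenever they have a common point.*

*Proof.* By Lemma 3.1, only density has to be proved. Consider first two sets $A,B$ and a nonempty open set $\mathcal U\subset\mathcal M$. If $\{A^\flat,-(gB)^\flat\}$ has a singular sequence for some $g\in\mathcal U$, apply Lemma 3.2 to $A$ and $gB$ with a small $\theta$. Otherwise apply Lemma 3.3. In either case, $\{A,g'B\}$ is in general position for some $g'\in\mathcal U$.

We continue by induction on $m$. A single set is transversal. After arbitrarily small motions, we may assume that $\{C_1,\dots,C_{m-1}\}$ is in general position. If it is apart, so is the whole collection. Assume then that it is transversal, with intersection $D$ and constants $r,R$ as in Lemma 3.1. After an arbitrarily small motion of $C_m$, the pair $\{D,C_m\}$ is in general position.

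Suppose this pair is transversal. The set $V$ of the whole collection then contains $(0,\dots,0,w)$ for all small $w$. Also, for all small $v_1,\dots,v_{m-1}$, it contains $(v_1,\dots,v_{m-1},w)$ for some $w$. Being convex, $V$ is absorbing, and the whole collection is transversal.

Suppose instead that the pair is apart, with constant $c$. Let $x\in H$ and $\delta=\max_{i\le m}d(x,C_i)$, which is positive. By (3.1), there is $z\in RB_H$ with $p=(rx+\delta z)/(r+\delta)\in D$. Put $M=r+R+d(0,C_m)$. The convexity of the distance function gives
$$c(1+\|p\|)\le d(p,C_m)\le\frac{M\delta}{r+\delta}.$$
Multiplying by $r+\delta$, we get $cr(1+\|x\|)\le(M+cR)\delta$. So the whole collection is apart. $\square$

For cones the translations can be dispensed with, and then the intersection is never empty.

**Theorem 3.2. (Generic normality)** *Let $K_1,\dots,K_m$ be closed convex cones in a separable Hilbert space. The set of $(U_1,\dots,U_m)\in\mathcal O^m$ for which $\{U_1K_1,\dots,U_mK_m\}$ is in conic general position is open and dense. For these rotations, the rotated cones are linearly regular and have the normal property and the strong CHIP.*

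*Proof.* Again only density is at issue. The open dense set of Theorem 3.1 and its image under $(U_i,v_i)\mapsto(U_i,-v_i)$ have a dense intersection. Hence, for a dense set of $(U_i)$, there is $v\in H^m$ such that both $\{U_iK_i+v_i\}$ and $\{U_iK_i-v_i\}$ are in general position.

If one of these collections is apart, replace $x$ by $tx$ in the defining inequality, divide by $t$, and let $t\to\infty$. This shows that $\{U_iK_i\}$ has a positive angle. If both are transversal, then $v$ and $-v$ are interior points of the convex set $V$ of $\{U_iK_i\}$. Then so is $0$. $\square$

The two theorems together give a global error bound for a larger class of sets.

**Corollary 3.1.** *In Theorem 3.1, suppose that $\dim H<\infty$, or that $C_i\subset0^+C_i+\rho B_H$ for some $\rho$ and all $i$. Then, for an open dense set of rigid motions, the moved sets are either apart or linearly regular.*

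*Proof.* On an open dense set of motions, the sets are in general position and their recession cones are in conic general position. Denote the moved sets again by $C_i$, and assume they are transversal with intersection $C$.

If the recession cones have a positive angle, then either hypothesis implies that $C$ is bounded. Bounded linear regularity then implies linear regularity, by statement (4) of Theorems 6.2 and 6.3 in [1].

If the recession cones are transversal, let $c_i$ be the point of $C_i$ nearest to $x$. By Lemma 3.1(1) and homogeneity, there is $z\in\bigcap_i(0^+C_i+c_i-x)$ with $\|z\|\le(R/r)\max_i\|c_i-x\|$. Then $x+z\in C$. $\square$

*Remark 3.2.* Translations alone would not suffice in Theorem 3.1. If two closed subspaces have a dense sum that is not closed, then no translates of them are transversal, and all translates are at distance zero.

## 4. NORMALITY UNDER COMPACT ROTATIONS

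The rotation in Lemma 3.2 turns infinitely many planes through the same angle. We now determine, for two cones, when rotations in $\mathcal O_c$ would have been enough. The same method shows that separability is needed in Section 3.

**Definition 4.1.** A pair $\{K,L\}$ of closed convex cones is **semi-Fredholm** if at least one of the pairs $\{K,L\}$ and $\{K^\circ,-L^\circ\}$ has no singular sequence.

*Remark 4.1.* For subspaces this is the usual notion [14, Chapter IV]. If $U\in\mathcal O_c$, then $\{K,UL\}$ and $\{K,L\}$ have the same singular sequences, because $U-I$ maps weakly null sequences to norm null sequences. The same is true of the polar pairs.

The following lemma does not use separability.

**Lemma 4.1.** *Let $K,L$ be closed convex cones, and let $\mathcal G$ be $\mathcal O$ or $\mathcal O_c$. Suppose that $\{K^\circ,-UL^\circ\}$ has a singular sequence for every $U\in\mathcal G$. Then, for each unit vector $e$, the set of $U\in\mathcal G$ such that $\langle x,e\rangle>0$ for some $x\in K\cap UL$ is meager.*

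*Proof.* Let $\mathcal F_j$ be the set of $U\in\mathcal G$ for which some $x\in K\cap UL\cap B_H$ satisfies $\langle x,e\rangle\ge1/j$. It is closed by weak compactness. We show that it has empty interior.

Let $U\in\mathcal G$ and $0<\theta<1$, and let $\{z_n\}$ be singular for $\{K^\circ,-UL^\circ\}$. We may assume that $z_n\perp e$. Let $R_n$ be the plane rotation with $R_nz_n=\cos\theta\,z_n-\sin\theta\,e$, so that $\|R_n-I\|\le\theta$. For $x\in K\cap R_nUL\cap B_H$,
$$\sin\theta\,\langle x,e\rangle=\cos\theta\,\langle x,z_n\rangle-\langle R_n^{-1}x,z_n\rangle\le d(z_n,K^\circ)+d(z_n,-UL^\circ).$$
The right side tends to $0$. Hence $R_nU\notin\mathcal F_j$ for large $n$. $\square$

**Theorem 4.1. (Zero–one law)** *Let $K,L$ be closed convex cones in a separable Hilbert space.*

1. *If $\{K,L\}$ is semi-Fredholm, then $\{K,UL\}$ is linearly regular for all $U$ in an open dense subset of $\mathcal O_c$.*
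2. *Otherwise, the set of $U\in\mathcal O_c$ for which $\{K,UL\}$ has the strong CHIP is meager in $\mathcal O_c$.*

*Proof.* (1) By Lemma 2.2, $\{K,UL\}$ is in conic general position if and only if $\{K^\circ,-UL^\circ\}$ is, with the two alternatives interchanged. So we may assume that $\{K^\circ,-L^\circ\}$ has no singular sequence.

Let $g\in\mathcal M_c$ have linear part $U$. If $(u_n,s_n)$ were singular for $\{K^\flat,-(gL)^\flat\}$, then $u_n/\|u_n\|$ would be singular for $\{K^\circ,-UL^\circ\}$. Remark 4.1 excludes this. By Lemmas 3.3 and 3.1(4), $\{K,gL\}$ is in general position on an open dense subset of $\mathcal M_c$. The proof of Theorem 3.2 now applies with $\mathcal M_c$ in place of $\mathcal M$, with only $L$ being moved.

(2) Apply Lemma 4.1 to a countable dense set of unit vectors $e$. It follows that $K\cap UL=\{0\}$ outside a meager set of $U$. For such $U$, the strong CHIP would mean that $K^\circ+UL^\circ=H$. By Lemma 2.2, $\{K,UL\}$ would have a positive angle. But this pair has a singular sequence. $\square$

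In particular, a pair of cones that keeps the strong CHIP under all small rotations must be semi-Fredholm. On the other hand, when arbitrary rotations are allowed, a singular sequence yields a quantitative form of Theorem 3.2.

**Corollary 4.1.** *Suppose that $\{K,L\}$ or $\{K^\circ,-L^\circ\}$ has a singular sequence. For every $0<\theta\le1$ there is a rotation $U$ with $\|U-I\|\le\theta$ and $\lambda_N(K,UL)\ge\theta/201$.*

*Proof.* If $\{u_n\}$ is singular for $\{K^\circ,-L^\circ\}$, then $\{(u_n,0)\}$ is singular for $\{K^\flat,-L^\flat\}$. Lemma 3.2 and scaling give $\max\{d(x,K),d(x,UL)\}\ge\theta\|x\|/100$, which suffices.

If $\{K,L\}$ has a singular sequence, we obtain the same inequality for $K^\circ$ and $-UL^\circ$. Let $p\in K$ and $q\in UL$ be nearest to $x$, and let $\delta$ be the larger of the two distances. By Lemma 2.2, $q-p=k-l$ with $k\in K$, $l\in UL$, and $\|k\|\le200\delta/\theta$. The point $p+k=q+l$ lies in $K\cap UL$ and is within $201\delta/\theta$ of $x$. $\square$

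**Example 4.1.** *There are a closed convex cone $K$ and a closed subspace $L$ of a nonseparable Hilbert space such that $\{K,UL\}$ has the strong CHIP only for a meager set of $U\in\mathcal O$.*

Let $\Gamma$ have cardinality $\aleph_2$, and put $H=\mathbb R\oplus\ell_2(\mathbb N\times\Gamma)$. Let
$$K=\{(t,x)\mid |x(n,\gamma)|\le t/n\text{ for all }n\ge1,\ \gamma\in\Gamma\},$$
and let $L$ be any closed subspace of Hilbert dimension $\aleph_1$. Fix $U\in\mathcal O$.

The vectors of $UL$ are supported on at most $\aleph_1$ coordinates altogether. So there is $\gamma$ such that the coordinate vectors $(0,e_{n,\gamma})$, $n\ge1$, are all orthogonal to $UL$. Since $(-1/n,e_{n,\gamma})\in K^\circ$, they form a singular sequence for $\{K^\circ,-UL^\circ\}$. Lemma 4.1 with $e=(1,0)$ shows that $K\cap UL=\{0\}$ outside a meager set of $U$.

By Lemma 2.2, it remains to see that $\{K,UL\}$ never has a positive angle. Since $UL$ is nonseparable, transfinite induction gives uncountably many disjointly supported unit vectors in $UL$ with $t=0$. Let $\varepsilon>0$. For some $N$, infinitely many of them have norm at most $\varepsilon$ on the coordinates with $n>N$. Add $k\ge(N/\varepsilon)^2$ of these and divide by $\sqrt k$. The resulting unit vector of $UL$ has norm at most $\varepsilon$ on the coordinates with $n>N$, and all its coordinates are at most $\varepsilon/N$ in absolute value. It is therefore within $2\varepsilon$ of $K$.

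## 5. STRONG CHIP IN EVERY POSITION

For polyhedra, Hoffman's theorem makes perturbation unnecessary. We show that, locally, no other sets behave in this way.

**Definition 5.1.** A closed convex cone is **elementary** if it is finitely generated or is an intersection of finitely many closed half-spaces.

The polar of an elementary cone is elementary. We use two classical results. Hoffman's theorem [11] bounds the distance to the solution set of a consistent finite system of linear equations and inequalities by a constant times the residual. It holds in $H$, since such a system involves only a finite-dimensional subspace. The theorem of Mirkil [17] and Klee [15] says that a closed convex cone in $\mathbb R^n$ whose linear images are all closed is finitely generated. The next lemma extends the latter result to $H$.

**Lemma 5.1.** *Let $Q\subset H$ be a closed convex cone such that $Q+F$ is closed for every closed subspace $F$. Then $Q$ is elementary.*

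*Proof.* Let $M=Q\cap-Q$ be the lineality space of $Q$, and put $P=Q\cap M^\perp$. Then $Q=M+P$.

*Step 1: if $Q\ne M$, there is $q\in Q\setminus M$ such that $Q+\mathbb Rq$ has lineality space $M+\mathbb Rq$.* Let $-\varphi$ be an inner point of $Q^\circ$. Then $\langle\varphi,\cdot\rangle$ vanishes on $M$ and is positive on $Q\setminus M$. Put $S=\{p\in P\mid\langle\varphi,p\rangle=1\}$.

For $\psi\in M^\perp$, let $Tx=(\langle\varphi,x\rangle,\langle\psi,x\rangle)$. The set $T(Q)$ is closed because $Q+\ker T$ is closed. If $\langle\psi,\cdot\rangle$ were unbounded on $S$, then $T(Q)$ would contain $(0,1)$ or $(0,-1)$, which is impossible. Hence $S$ is weakly bounded, and therefore weakly compact. Let $q$ be an extreme point of $S$.

Suppose that $y=q_1+\lambda q$ and $-y=q_2+\mu q$ with $q_1,q_2\in Q$. Then $q_1+q_2\in\mathbb Rq$. Projecting onto $M^\perp$ and using the extremality of $q$, we get $q_1\in M+\mathbb Rq$. This proves the claim.

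*Step 2: $P$ is finite dimensional.* The sum of $Q$ and a finite-dimensional subspace again satisfies the hypothesis. If $P$ were infinite dimensional, repeated use of Step 1 would give unit vectors $q_1,q_2,\dots\in Q$ such that the spaces $M_k=M+\operatorname{span}\{q_1,\dots,q_k\}$ increase strictly and $M_k$ is the lineality space of $Q+M_k$.

Let $N$ be the closure of $\bigcup_kM_k$, let $Q'=Q\cap N$, and let $q=\sum_k2^{-k}q_k$. The cone $Q'+\mathbb Rq=(Q+\mathbb Rq)\cap N$ is closed. It contains $M$ and every $\pm q_k$, so it equals $N$. Thus $Q'-q$ is absorbing in $N$. By Lemma 2.1(1), $q$ is interior to $Q'$ relative to $N$, and so is some partial sum $q'\in M_k$ of its series. Then $N=Q'+\mathbb Rq'\subset Q+M_k$. Hence $N\subset M_k$, a contradiction.

*Step 3: conclusion.* For every subspace $F\subset\operatorname{span}P$, the cone $P+F=(Q+F)\cap M^\perp$ is closed. By the theorem of Mirkil and Klee, $P$ is finitely generated. It remains to show that $M$ or $M^\perp$ is finite dimensional.

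If not, choose orthonormal sequences $\{e_n\}$ in $M$ and $\{f_n\}$ in $Q^\perp$, and let $F$ be the closed span of the vectors $e_n+f_n/n$. Then $Q+F$ contains every finite linear combination of the $f_n$, but it does not contain $\sum_nf_n/n$. This contradicts the hypothesis. $\square$

**Theorem 5.1. (Converse of Hoffman's theorem)** *For a nonempty closed convex subset $C$ of a separable Hilbert space, the following statements are equivalent:*

1. *$\{C,L\}$ has the strong CHIP for every closed affine subspace $L$ that meets $C$;*
2. *$\{C,L\}$ is metrically regular for every such $L$;*
3. *for each $x\in C$ there is an elementary cone $K$ such that $C$ and $x+K$ coincide near $x$.*

*If $C$ is a cone, these statements hold if and only if $C$ is elementary, and then all the pairs $\{C,L\}$ are linearly regular.*

*Proof.* (3) $\Rightarrow$ (2) Let $K$ be elementary, and let $L$ be a closed affine subspace that meets it. If $K$ is a finite intersection of half-spaces, Hoffman's theorem applied within $L$ gives $d(y,K\cap L)\le\gamma\,d(y,K)$ for $y\in L$. If $K$ is finitely generated, Hoffman's theorem applied within $\operatorname{span}K$ gives $d(y,K\cap L)\le\gamma\,d(y,L)$ for $y\in K$. Either estimate implies that $\{K,L\}$ is linearly regular. Statement (2) follows, since the distances in (1.1) near $x$ depend only on the parts of the sets near $x$.

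(2) $\Rightarrow$ (1) This is Lemma 2.1(3).

(1) $\Rightarrow$ (3) Assume that $x=0$, and put $K=\operatorname{con}(C)$. Suppose that $y\in\overline K\setminus K$, and take $L=\mathbb Ry$. Then $y\in N_{C\cap L}(0)=K^\circ+L^\perp$. Taking the inner product with $y$ gives $\|y\|^2\le0$, which is absurd. So $K$ is closed.

For every closed subspace $L$, the cone $K^\circ+L^\perp=N_{C\cap L}(0)$ is closed. By Lemma 5.1, $K^\circ$ is elementary, and hence so is $K$. Write $K=M+\operatorname{con}\{k_1,\dots,k_p\}$, with $M$ a closed subspace and $k_i\in C$. The set $C\cap M$ is absorbing in $M$, so it is a neighborhood of $0$ in $M$. By Carathéodory's theorem in $H/M$, every $y\in K$ can be written as $y=z+\sum_i\lambda_ik_i$ with $z\in M$, $\lambda_i\ge0$, and $\|z\|+\sum_i\lambda_i=O(\|y\|)$. By convexity, all sufficiently small $y\in K$ belong to $C$.

The assertion about cones follows by taking $x=0$ in (3) and using the first part of the proof. $\square$

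*Remark 5.1.* Statement (3) has to be local, as the set $\{x\in\ell_2\mid|x(i)|\le1\text{ for all }i\}$ shows. An earlier result in the same spirit as Lemma 5.1 is Lindenstrauss's theorem [16] that no infinite-dimensional dual Banach space is polyhedral.

## 6. DUALITY AND ALTERNATING PROJECTIONS

We first restate Theorem 3.2 for operators. Here $X$ and $Y$ are separable Hilbert spaces, and $\mathcal L(X,Y)$ carries the operator norm.

**Theorem 6.1.** *Let $P\subset X$ and $Q\subset Y$ be closed convex cones. The operators $T\in\mathcal L(X,Y)$ that satisfy one of the following conditions form an open dense set:*

1. *$T(P)-Q=Y$;*
2. *there is $c>0$ such that $d(Tx,Q)\ge c\|x\|$ for all $x\in P$.*

*In particular, $T(P)$ is closed for all $T$ in an open dense set.*

*Proof.* Condition (2) is clearly open. Condition (1) is open by Lemma 2.1(1) and (2), applied to the sets $T(P\cap nB_X)-(Q\cap nB_Y)$.

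Given $T$, consider the closed cones $K=\{(x,Tx-q)\mid x\in P,\ q\in Q\}$ and $L=X\times\{0\}$. By Theorem 3.2, $\{K,UL\}$ is in conic general position for rotations $U$ arbitrarily near $I$. Then $UL$ is the graph of an operator $-S$ of small norm.

If $K-UL=X\times Y$, decomposing $(0,y)$ gives (1) for $T+S$. If the pair has a positive angle, then for $x\in P$ and $q\in Q$,
$$c\|x\|\le d((x,Tx-q),UL)\le\|(T+S)x-q\|,$$
which is (2) for $T+S$. For the last assertion, take $Q=\{0\}$. $\square$

*Remark 6.1.* The last assertion extends the theorem of Borwein and Moors [7] to separable Hilbert spaces. It does not extend to Banach spaces. By Pitt's theorem every operator from $\ell_2$ to $\ell_1$ is compact, so those with closed range have finite rank and form a meager set.

For a closed convex cone $K\subset X$ and data $(A,b,c)\in\mathcal L(X,Y)\times Y\times X$, consider the dual programs
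$$\inf\{\langle c,x\rangle\mid Ax=b,\ x\in K\},\qquad\sup\{\langle b,y\rangle\mid A^*y-c\in K^\circ\}.$$
Call the first *qualified* if $A(K)-b$ is absorbing, and the second *qualified* if $A^*(Y)-K^\circ-c$ is absorbing. The classical duality theorem [21] states that if a qualified program has a finite value, then the other program attains that same value.

**Corollary 6.1.** *For every closed convex cone $K\subset X$, there is an open dense set of data with the following property. If either program has a finite value, then both have optimal solutions and their values agree.*

*Proof.* Apply Theorem 6.1 to $(x,t)\mapsto Ax-tb$ with $P=K\times\mathbb R_+$ and $Q=\{0\}$. Apply it also to $(y,t)\mapsto A^*y-tc$ with $P=Y\times\mathbb R_+$ and $Q=K^\circ$. Each operator depends on the data through a continuous linear surjection, so both conclusions hold on an open dense set of data.

For such data, feasibility of a program excludes condition (2) for its operator. Condition (1) and feasibility together imply that the program is qualified. Now apply the duality theorem twice. $\square$

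Hundal [12] showed that alternating projections onto two closed convex sets need not converge in norm. Our last theorem shows that this is exceptional among the positions of any two given sets. We use two facts from [2, 3]. The distance between consecutive alternating projections tends to the distance between the sets. For a boundedly linearly regular pair, the iterates converge geometrically to a common point. The perturbation argument below follows the pattern of Stegall's variational principle [22], with a rotation in place of a linear functional.

**Theorem 6.2.** *Let $A,B$ be nonempty closed convex subsets of a separable Hilbert space. For all $g$ in a dense $G_\delta$ subset of $\mathcal M$ and every $b_0\in H$, the sequences $a_n=P_A(b_{n-1})$ and $b_n=P_{gB}(a_n)$ converge in norm to a pair of nearest points of $A$ and $gB$. For these $g$, the convergence is geometric if $A\cap gB\neq\emptyset$.*

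*Proof.* By Theorem 3.1 and the facts just quoted, it is enough to work in the open set $\mathcal A$ of motions for which the pair is apart. We show that, for $g$ in a dense $G_\delta$ subset of $\mathcal A$, every minimizing sequence of $\phi_g(a,b)=\|a-g(b)\|^2$ on $A\times B$ converges.

Let $\Sigma(g,\tau)$ be the set where $\phi_g\le\inf\phi_g+\tau$. Since the pair is apart, $\Sigma(g,1)$ is bounded, locally uniformly in $g\in\mathcal A$. Also $\phi_{g'}\to\phi_g$ uniformly on bounded sets as $g'\to g$. Hence the sets
$$\mathcal A_k=\{g\in\mathcal A\mid\operatorname{diam}\Sigma(g,\tau)<1/k\text{ for some }\tau>0\}$$
are open. It remains to prove that they are dense in $\mathcal A$.

Replacing $B$ by $gB$, we work near $g=I$, and we write $\phi=\phi_I$ and $\Sigma(\tau)=\Sigma(I,\tau)$. Let $z\ne0$ be the element of least norm in $\overline{A-B}$. Then $\langle z,a-b'\rangle\ge\|z\|^2$ for all $a\in A$ and $b'\in B$. Consequently, for $(a,b),(a',b')\in\Sigma(\tau)$,
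$$\|a-b-z\|\le\sqrt\tau,\qquad|\langle z,b-b'\rangle|\le\|z\|\sqrt\tau.\tag{6.1}$$

Let $\rho=\lim_{\tau\downarrow0}\sup\{\|b\|\mid(a,b)\in\Sigma(\tau)\}$. For small $t>0$, choose $(a^t,b^t)\in\Sigma(t^2)$ with $\|b^t\|\ge\rho-t$. Let $w_t$ be the component of $b^t$ orthogonal to $z$, and define
$$J_tx=\frac{\langle x,w_t\rangle z-\langle x,z\rangle w_t}{\|z\|^2},\qquad U_t=\exp(tJ_t).$$
The operators $J_t$ are skew-adjoint and uniformly bounded, so the $U_t$ are rotations tending to $I$. Uniformly on bounded sets,
$$\phi_{U_t}(a,b)=\phi(a,b)-2t\langle a-b,J_tb\rangle+O(t^2).\tag{6.2}$$

Let $(a,b)\in\Sigma(U_t,t^2)$. The following estimates are uniform in this pair. By (6.2), it belongs to $\Sigma(O(t))$. By (6.1), the middle term of (6.2) then equals $-2t\langle w_t,b\rangle+o(t)$, and the corresponding statement holds at $(a^t,b^t)$. Since
$$\phi_{U_t}(a,b)\le\phi_{U_t}(a^t,b^t)+t^2\quad\text{and}\quad\phi(a^t,b^t)\le\phi(a,b)+t^2,$$
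we obtain $\langle w_t,b^t-b\rangle\le o(1)$. By (6.1) again, $\langle b^t,b^t-b\rangle\le o(1)$. As $\|b\|\le\rho+o(1)$, it follows that
$$\|b-b^t\|^2=\|b\|^2-\|b^t\|^2+2\langle b^t,b^t-b\rangle\le o(1).$$
The first inequality in (6.1) now gives $\|a-a^t\|=o(1)$. Thus $U_t\in\mathcal A_k$ for all small $t$, and $\mathcal A_k$ is dense. $\square$
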